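# Online Laplacian Representation Learning Pays Only for Predictable Policy Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian eigenvectors are widely used as state features in reinforcement learning, and they change whenever the policy does. Ahmed et al. (2025) follow them by online projected gradient descent on the Asymmetric Graph Drawing Objective (AGDO), and state a convergence rate proportional to the total policy drift. We show that their explicit bound fails, because the stop-gradient update need not decrease the objective. We then construct a Lyapunov function for the update and prove a stronger rate for the same algorithm. From every initialization and without an eigengap, only the conditional mean of each policy update is charged. For stochastic policy gradient with step size $T^{-1/2}$, this improves the rate from $T^{-1/2}$ to $T^{-3/4}$, which is tight. Replacing exact gradients by one observed transition per round adds $O(\log T/T)$. For a separated spectrum, the drift enters only through its square.

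## 1 Introduction

A policy turns a Markov decision process (MDP) into a weighted graph. The low eigenvectors of the graph Laplacian are useful features for value approximation and exploration (Mahadevan & Maggioni, 2007; Wu et al., 2019). Since the graph depends on the policy, it is natural to learn the two together (Klissarov & Machado, 2023).

Ahmed et al. (2025) study one projected AGDO step per policy update. Let $G^{(t)}$ be the gradient map, $\mathcal L^{(t)}$ the loss, $\mathcal L^*$ its minimum, $\delta_{\mathcal L}^{(t)}$ its drift, and $1/\alpha$ the learning rate. If the policy steps $\delta_t$ sum to $O(f(T))$, their Theorem 2 (in the submitted version, which we follow) states

$$\frac1T\sum_{t=1}^T\|G^{(t)}\|^2\le\frac{2\alpha}{T}\Big(\mathcal L^{(1)}(u^{(1)})-\mathcal L^*+\sum_{t=1}^T\delta^{(t)}_{\mathcal L}\Big)=O\Big(\frac{f(T)}T\Big).\tag{1}$$

It also states that the iterates approach a critical point whenever $f$ is sublinear.

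The proof applies the descent lemma to a stop-gradient field, which is not the gradient of the loss. We show that the inequality in (1) and the last-iterate claim are both false. Moreover, the rate in (1) charges every movement of the policy, although most of a stochastic policy update is noise.

We recover the rate and improve on it, keeping the algorithm and its learning rate. Our bounds use the *predictable drift* $V_T$, which never exceeds the expected total drift.

| Setting | Rate stated in (1) | Rate proved here |
|---|---|---|
| Arbitrary policy updates, no eigengap | $(1+\sum\delta_t)/T$ | $(1+V_T)/T$ |
| Stochastic policy gradient, step $T^{-1/2}$ | $T^{-1/2}$ | $T^{-3/4}$ |
| One observed transition per round | not covered | $(1+V_T+\log T)/T$ |
| Separated spectrum, barrier $b>2$ | $(1+\sum\delta_t)/T$ | $(1+\sum\delta_t^2)/T$ |

The first two rates are tight for this algorithm. In the last setting, if $\delta_t\to0$ and the policies are fixed in advance, arbitrarily small perturbations make the iterates converge to the true ordered eigenvectors.

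## 2 Literature Review

**Graph drawing objectives.** Wu et al. (2019) learn the low eigenspace through a penalized objective. Wang et al. (2021) order the eigenvectors with weights, and Gomez et al. (2024) do so with stop-gradients and dual variables. AGDO drops the dual variables, and its analysis is the closest work to ours.

**Triangular eigenvector iterations.** Updates in which each vector sees only its predecessors go back at least to Sanger (1989). For a fixed policy with uniform stationary distribution, the AGDO step is a triangularized orthogonalization-free iteration. Gao et al. (2020; 2021) prove local linear convergence and global convergence for that iteration. Gemp et al. (2021; 2022) obtain rates for a sequential eigenvector game and asymptotic convergence for a parallel one. All of these results concern a fixed matrix. We know of no earlier Lyapunov function for the AGDO update whose decrease controls the squared step uniformly over spectra and initializations.

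**Learning under drift.** Madden et al. (2020) study tracking for convex objectives. Bienstock et al. (2022) and Luo et al. (2026) analyze power or Oja iterations for drifting principal subspaces. Their bounds charge the full size of the drift.

**Borrowed tools.** The quantity $V_T$ is the conditional variation from the theory of quasi-martingales (Fisk, 1965). Weighting the Lyapunov functions of a cascade is standard (Khalil, 2002). We also use the perturbation identity of Schweitzer (1968), the stochastic gradient estimate of Ghadimi & Lan (2013), and the cone argument from stable manifold theory (Shub, 1987).

## 3 Preliminaries

**Notation.** Vectors have the Euclidean norm, and matrices the Frobenius norm unless marked $\mathrm{op}$. For policy differences, $\|\pi\|_*=\max_s\sum_a|\pi(a|s)|$.

**Reinforcement learning.** The MDP has $n$ states, finitely many actions, and kernel $\mathcal T$. A policy induces a transition matrix $P$ with stationary distribution $\rho$. Put $D=\operatorname{diag}(\rho)$. The *flow* $Q=DP$ determines both $P$ and $\rho=Q\mathbf 1=Q^\top\mathbf 1$.

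**Laplacian representation.** The Laplacian is $L=D^{-1/2}MD^{1/2}$, where

$$M=I-\tfrac12D^{-1/2}(Q+Q^\top)D^{-1/2}.$$

Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_k$. For $d\le n$, the representation is $D^{-1/2}e_1,\dots,D^{-1/2}e_d$.

**Learning the representation.** Fix $b>0$. For $u=(u_1,\dots,u_d)$, set $x_i=D^{1/2}u_i$ and $A=I-M/b$. The value of AGDO is

$$\mathcal L(u)=\sum_i\langle x_i,Mx_i\rangle+b\sum_{j<i}\langle x_j,x_i\rangle^2+\frac b2\sum_i(\|x_i\|^2-1)^2 .$$

Stopping the gradient through the earlier vector of each pair gives the field

$$g_i(u,Q)=2bD^{1/2}r_i,\qquad r_i=\sum_{j\le i}\langle x_j,x_i\rangle x_j-Ax_i.\tag{2}$$

The constraint set is $\mathcal C_Q=\{u:\|x_i\|^2\le2\text{ for all }i\}$. The step and the gradient map are

$$u^+=\operatorname{Proj}_{\mathcal C_Q}\big(u-\eta g(u,Q)\big),\qquad G(u,Q)=(u-u^+)/\eta.\tag{3}$$

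The projection acts separately on each $u_i$. We allow any $0<\eta\le1/\alpha$, where $\alpha=2+14b+4bd$ is the constant in (1).

## 4 Online Learning of the Laplacian Representation

### 4.1 Problem Definition

The policies $\pi_t$ are adapted to a filtration $(\mathcal F_t)$ and may depend on the learned representation. Write $Q_t$ for their flows and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Define

$$\delta_t=\|\pi_{t+1}-\pi_t\|_*,\qquad V_T=\sum_{t<T}\mathbb E\,\big\|\mathbb E_t[\pi_{t+1}]-\pi_t\big\|_*\ \le\ \sum_{t<T}\mathbb E\,\delta_t .$$

**Assumption 1.** *Every $\pi_t$ induces an ergodic chain with $\rho(s)\ge\rho_{\min}>0$ and $\frac12\max_{s'\ne s}\rho(s)m_{s's}\le\kappa$, where $m_{s's}$ is the mean first passage time from $s'$ to $s$.*

This is the ergodicity assumption of Ahmed et al., together with the bound on their condition number that the rate in (1) implicitly uses.

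Let $\mathcal Q$ be the compact convex set of flows with $\min_s\rho(s)\ge\rho_{\min}/2$. For $Q\in\mathcal Q$, the set $\mathcal C_Q$ lies in $\mathcal U=\{u:\|u_i\|^2\le4/\rho_{\min}\text{ for all }i\}$.

**Algorithm 1 (online projected AGDO).** Start from any $u^{(1)}\in\mathcal U$. In round $t$, apply (3) with an $\mathcal F_t$-measurable flow $\hat Q_t\in\mathcal Q$ to obtain $u^{(t+1)}$.

The algorithm of Ahmed et al. is the *exact case* $\hat Q_t=Q_t$. In every case we measure progress with the true flow, through $G^{(t)}=G(u^{(t)},Q_t)$.

Unless stated otherwise, constants $c,C>0$ depend only on $n,d,b,\eta,\rho_{\min},\kappa$ and the number of actions. They may change from line to line.

### 4.2 A Lyapunov Function for AGDO

We first show that the loss cannot serve as the potential. All proofs are in Appendix A.

**Proposition 1.** *For every $b>1$, the inequality in (1) fails for a fixed policy with $n=d=2$.*

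The vector $r_i$ is the $x_i$-gradient of

$$f_i=\tfrac12\langle x_i,(XX^\top-A)x_i\rangle+\tfrac14\|x_i\|^4,\qquad X=[x_1,\dots,x_{i-1}].$$

A weighted sum of the $f_i$ would be a Lyapunov function if $\nabla_Xf_i$ were bounded by a multiple of

$$R_i=\Big(\sum_{j\le i}\|r_j\|^2\Big)^{1/2},\qquad R_0=0 .$$

No such bound holds. If $x_1\ne0$, $r_1=0$ and $x_2=\epsilon x_1$, then $R_2$ has order $\epsilon^3$, while $\nabla_{x_1}f_2$ has order $\epsilon^2$. The residuals control orthogonality only in the following weaker sense.

**Lemma 1.** *Let $A$ be any symmetric matrix and $\ell_j=\|x_j\|$. Let $\gamma_{jl}$ be the absolute cosine between $x_j$ and $x_l$, taken as zero if either vanishes. With $C$ depending only on $d$:*

*(a) For $j<l$, $\ \gamma_{jl}\,\ell_l^2\min(\ell_j,\ell_l)\le CR_l$.*

*(b) Let $X=[x_1,\dots,x_{i-1}]$ and $\tau=R_{i-1}^{1/3}$, and let $N$ be the strictly lower triangular part of $X^\top X$. For any $v$, put $[v]=\|Xv\|+\tau\|v\|$. Then*

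$$\ell_j|v_j|\le C[v],\qquad\|Nv\|\le C\tau[v],\qquad\|XNv\|\le C\tau^2[v].$$

To repair $f_i$, we ridge-regress $x_i$ on its predecessors, with penalty $\|x_i\|^2$, and put the regression residual in the quadratic term:

$$y_i=\|x_i\|^2\big(\|x_i\|^2I+XX^\top\big)^{-1}x_i,\qquad F_i=\tfrac12\langle y_i,(XX^\top-A)y_i\rangle+\tfrac14\|x_i\|^4.\tag{4}$$

When $x_i=0$, set $y_i=0$ and $F_i=0$.

**Theorem 1.** *The function $F_i$ has a locally Lipschitz gradient in $(X,x_i,A)$. At every point, with $C$ depending only on $d$,*

$$\|\nabla_{x_i}F_i-r_i\|\le CR_{i-1}^{1/3}R_i^{2/3},\qquad\|\nabla_XF_i\|\le CR_i .$$

From now on we regard $F_i$ as a function of $(u,Q)$.

**Lemma 2.** *Let $u\in\mathcal U$, $Q\in\mathcal Q$ and $\varepsilon=\operatorname{dist}(u,\mathcal C_Q)$. Then $\|g_i\|\le C\|G_i\|$, and*

$$F_i(u^+,Q)-F_i(u,Q)\le-c\|G_i\|^2+C\sum_{j<i}\|G_j\|^2+C\varepsilon^2.\tag{5}$$

*Hence there are constant weights $w_i>0$ for which $\Phi=\sum_iw_iF_i$ satisfies*

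$$\Phi(u^+,Q)\le\Phi(u,Q)-\|G(u,Q)\|^2+C\varepsilon^2.\tag{6}$$

### 4.3 Convergence Analysis of Online AGDO

The next lemma passes from policies to flows. It also shows that the predictable drift controls the squared steps.

**Lemma 3.** *Under Assumption 1, $\|Q_{t+1}-Q_t\|\le C\delta_t$, and*

$$\sum_{t<T}\mathbb E\big[\|\mathbb E_tQ_{t+1}-Q_t\|+\delta_t^2\big]\le C(1+V_T).$$

**Theorem 2 (main result).** *Under Assumption 1, for every $b>0$ and every initialization, Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|G^{(t)}\|^2\le\frac CT\Big(1+V_T+\sum_{t=1}^T\mathbb E\|\hat Q_t-Q_t\|^2\Big).$$

*In the exact case the bound is $C(1+V_T)/T$. If in addition $\sup_TV_T<\infty$, then $G^{(t)}\to0$ almost surely.*

The rate $O(f(T)/T)$ is a special case. The new bound is polynomially smaller for standard stochastic updates.

**Corollary 1.** *Let $\pi_t=\pi(\theta_t)$, where $\pi(\cdot)$ has bounded first and second derivatives. Let $\theta_{t+1}=\theta_t+\beta h_t$ with $0<\beta\le1$, $\mathbb E_th_t=\nabla J(\theta_t)$ and $\mathbb E_t\|h_t\|^2$ bounded. Suppose $J$ is bounded and has a Lipschitz gradient. Under Assumption 1, in the exact case,*

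$$\frac1T\sum_{t=1}^T\mathbb E\|G^{(t)}\|^2=O\Big(\frac1T+\sqrt{\frac\beta T}+\beta^{3/2}\Big).$$

*For $\beta=T^{-1/2}$ this is $O(T^{-3/4})$.*

Theorem 2 also removes the need for exact gradients. Suppose the agent follows a single trajectory, taking one action from $\pi_t$ in round $t$, and that $\mathcal F_t$ contains the history before this action. Let $\hat{\mathcal T}_t$ be the empirical kernel of all earlier transitions, uniform on unvisited state-action pairs. Let $\hat P_t$ be the chain that $\pi_t$ induces from $\hat{\mathcal T}_t$. Take $\hat Q_t$ to be a stationary flow of $\hat P_t$, replaced by the uniform flow if it lies outside $\mathcal Q$.

**Corollary 2.** *Under Assumption 1, this version of Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|G^{(t)}\|^2\le\frac{C(1+V_T+\log T)}T .$$

No lower bound on action probabilities is required. Finally, with a separated spectrum, even predictable drift enters only at second order.

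**Theorem 3.** *Consider the exact case under Assumption 1, with $b>2$ and $\lambda_{k+1}^{(t)}-\lambda_k^{(t)}\ge\Delta>0$ for all $k<n$ and all $t$. Allow constants to depend on $\Delta$. For every initialization:*

*(a) $\sum_{t\le T}\|G^{(t)}\|^2\le C\big(1+\sum_{t<T}\delta_t^2\big)$.*

*(b) If $\delta_t\to0$, then $G^{(t)}\to0$.*

*(c) Suppose also that the policies are fixed in advance and $\delta_t\to0$. Before each projection, add to each $u_i$ an independent vector uniform in a ball of radius $\sigma_t>0$, where $\sum\sigma_t<\infty$. Then almost surely, for every $i\le d$,*

$$\min_\pm\Big\|u_i^{(t)}\pm\sqrt{1-\lambda_i^{(t)}/b}\;D_t^{-1/2}e_i^{(t)}\Big\|\to0 .$$

## 5 Tightness Analysis

One small MDP shows that Theorem 2 and Corollary 1 are sharp, and that sublinear drift does not imply last-iterate convergence.

**Proposition 2.** *Let $d=2$ and $b\ge2$. There are a three-state MDP and an initialization for which the exact algorithm behaves as follows. All policies below satisfy Assumption 1 with absolute constants.*

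*(a) For $10\le V\le T/16$, some deterministic policy sequence with $\sum_{t<T}\delta_t\le V$ gives $\sum_{t\le T}\|G^{(t)}\|^2\ge cV$.*

*(b) Some process as in Corollary 1 gives $T^{-1}\sum_{t\le T}\mathbb E\|G^{(t)}\|^2\ge c\beta^{3/2}$ whenever $T\ge2\lceil\beta^{-1/2}\rceil$.*

*(c) Some policy sequence with $\sum_{t<T}\delta_t=O(\log T)$ gives $G^{(t)}\not\to0$.*

In (a) every step has size $O(V/T)$. Hence Theorem 3(a) cannot hold with a constant independent of the gap.

## 6 Conclusion

The AGDO update decreases the explicit function built from (4), whatever the spectrum. As a result, its online rate depends on the predictable drift of the policy rather than the total drift. Our analysis is tabular, and our lower bounds concern this algorithm only. The constants produced by our proof grow at least exponentially with $d$. We leave open whether polynomial dependence is possible.

## A Proofs

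### A.1 Proof of Proposition 1

Let every entry of $P$ be $1/2$. Then $A$ is positive definite, with diagonal entries $1-1/(2b)$ and off-diagonal entries $1/(2b)$. Expanding the loss gives

$$\mathcal L=\tfrac b2\|x_1x_1^\top+x_2x_2^\top-A\|^2+\text{const}.$$

Thus $[x_1,x_2]=A^{1/2}$ is a global minimizer, and it is interior to $\mathcal C_Q$. Starting there, the bound in (1) equals zero. However, $r_1=-\langle x_1,x_2\rangle x_2=-x_2/(2b)\ne0$, so $G^{(1)}\ne0$. ∎

### A.2 Proof of Lemma 1

(a) Since $A$ is symmetric,

$$\langle r_l,x_j\rangle-\langle r_j,x_l\rangle=\sum_{j<k\le l}\langle x_j,x_k\rangle\langle x_k,x_l\rangle .$$

We may assume $m=\min(\ell_j,\ell_l)>0$. Isolating the term $k=l$ and dividing by $\ell_j\ell_l$ gives

$$\gamma_{jl}\ell_l^2\le\frac{2R_l}m+\sum_{j<k<l}\gamma_{jk}\gamma_{kl}\ell_k^2 .$$

Induct on $l-j$. If $\ell_k\ge\ell_l$, the pair $(j,k)$ gives $\gamma_{jk}\ell_k^2\le CR_l/m$. If $\ell_k<\ell_l$, the pair $(k,l)$ gives $\gamma_{kl}\ell_k^2\le CR_l\ell_k/\ell_l^2\le CR_l/m$. This bounds every summand.

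(b) By (a), for a large constant $K$, the columns with $\ell_j>K\tau$ have pairwise absolute cosines at most $1/(2d)$. Their normalized Gram matrix is therefore at least $I/2$. The other columns contribute at most $dK\tau\|v\|$ to $Xv$. This proves $\ell_j|v_j|\le C[v]$ for the long columns, and the bound is immediate for the others.

For $j<l<i$ we claim

$$|\langle x_j,x_l\rangle|\le C\tau(\ell_j+\tau),\qquad\ell_l|\langle x_j,x_l\rangle|\le C\tau^2(\ell_j+\tau).$$

If $\ell_l\le\tau$, both follow from Cauchy–Schwarz. If $\ell_l>\tau$, both follow from (a), which gives $\ell_l|\langle x_j,x_l\rangle|\le C\tau^3\max(1,\ell_j/\ell_l)$. Multiplying by $|v_j|$ and summing proves the bounds on $Nv$ and $XNv$. ∎

### A.3 Proof of Theorem 1

Write $x=x_i$, $y=y_i$ and $\ell=\|x\|$, and suppose first that $\ell>0$. Let $q=(X^\top X+\ell^2I)^{-1}X^\top x$. Then

$$y=x-Xq,\qquad X^\top y=\ell^2q,\qquad F_i=-\tfrac12\langle y,Ay\rangle+\tfrac12\ell^2\|\ell q\|^2+\tfrac14\ell^4.\tag{7}$$

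**Smoothness.** The vector $z=(y,\ell q)$ solves

$$\begin{pmatrix}\ell I&X\\-X^\top&\ell I\end{pmatrix}z=\begin{pmatrix}\ell x\\0\end{pmatrix}.$$

The matrix is $\ell I$ plus a skew-symmetric matrix, so its inverse has operator norm at most $1/\ell$. Let dots denote derivatives in a unit direction $(\dot X,\dot x)$. The first two derivatives of the matrix have operator norms $O(1)$ and $O(1/\ell)$. Those of the right side have norms $O(\ell)$ and $O(1)$. Differentiating the system twice gives

$$\|z\|\le\ell,\qquad\|\dot z\|\le C,\qquad\|\ddot z\|\le C/\ell .$$

By (7), on bounded sets of $(X,x,A)$ we have $F_i=O(\ell^2)$, $\nabla F_i=O(\ell)$, and a bounded Hessian. Hence the extension to $x=0$ has a locally Lipschitz gradient, which vanishes there. The two claimed inequalities are trivial at $x=0$.

Since $\dot y=\dot x-\dot Xq-X\dot q$, we also obtain

$$\|q\|\le1,\qquad\ell\|\dot q\|\le C,\qquad\|X\dot q\|\le C.\tag{8}$$

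**Size of the regression.** Put $\tau=R_{i-1}^{1/3}$, $\sigma=R_i^{1/3}\ge\tau$ and $\nu^2=\|Xq\|^2+\ell^2\|q\|^2$. Since $\nu^2=\langle Xq,x\rangle$, we have $\nu\le\ell$. We claim that

$$\ell^2\nu\le C\sigma^3,\quad\text{and hence}\quad\ell\nu\le C\sigma^2,\quad\nu\le C\sigma.\tag{9}$$

This is immediate if $\ell\le\sigma$. Otherwise $\tau<\ell$, and Lemma 1(b) gives $(\ell_j+\ell)|q_j|\le C\nu$. Lemma 1(a) gives $|\langle x_j,x\rangle|\le C\sigma^3(\ell_j+\ell)/\ell^2$. Therefore

$$\nu^2=\sum_jq_j\langle x_j,x\rangle\le C\nu\sigma^3/\ell^2,$$

which proves the first bound in (9). The other two follow from $\nu\le\ell$.

**The gradient.** Let $B=(XX^\top-A)X$. From (2),

$$Bv=\sum_{j<i}v_jr_j+XNv,\qquad(XX^\top-A)y=r_i-\ell^2x-Bq.\tag{10}$$

Differentiating (4) with $A$ fixed, and using (7) and (10), gives

$$\dot F_i=\langle r_i-Bq,\dot x\rangle+\big\langle\ell^2(x+y)-r_i+Bq,\ \dot Xq\big\rangle-\langle y,B\dot q\rangle.\tag{11}$$

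Lemma 1(b), (8) and (9) yield

$$\|Bq\|\le\tau^3+C\tau^2(\nu+\tau)\le C\tau\sigma^2,$$

$$|\langle y,B\dot q\rangle|\le\tau^3\ell\|\dot q\|+\ell^2\|q\|\,\|N\dot q\|\le C\tau^3+C\tau(\ell\nu+\tau\nu)\le C\tau\sigma^2 .$$

The middle term of (11) vanishes when $\dot X=0$. In general it is at most $C(\ell^2\nu+\sigma^3)\le C\sigma^3$ in absolute value. Taking $\dot X=0$ and then $\dot x=0$ proves the theorem. ∎

For later use, (10) and $XX^\top y=\ell^2Xq$ also give

$$\|(\ell^2I-A)y\|=\|r_i-Bq-2\ell^2Xq\|\le CR_i.\tag{12}$$

### A.4 Proof of Lemma 2

If the projection does not act on $u_i$, then $g_i=G_i$. Otherwise $\|x_i^+\|^2=2$, and $G_i-g_i$ is a nonnegative multiple of $Du_i^+$. Since $A\preceq I$ and $g$ is Lipschitz on $\mathcal U$,

$$\langle u_i^+,G_i\rangle\ge\langle u_i^+,g_i(u_1,\dots,u_{i-1},u_i^+)\rangle-C\|G_i\|\ge4b-C\|G_i\| .$$

So $\|G_i\|\ge c$, while $g_i$ is bounded. In both cases $\|g_i\|\le C\|G_i\|$. With $\Gamma_i^2=\sum_{j\le i}\|G_j\|^2$, it follows that $R_i\le C\Gamma_i$.

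If some $\|x_j\|^2>3$, then $\varepsilon\ge\sqrt3-\sqrt2$, and (5) holds by boundedness. Suppose all $\|x_j\|^2\le3$. We first move $u_i$ to $u_i^+$, and then move its predecessors. Along both segments $R_i\le C\Gamma_i$, because the residuals are Lipschitz.

On the first segment, $2bf_i$ has $u_i$-gradient $g_i$ and Hessian

$$2bD^{1/2}\big(XX^\top+\|x_i\|^2I+2x_ix_i^\top-A\big)D^{1/2}\preceq\Lambda I,\tag{13}$$

where $\Lambda=4+10b+6bd<2\alpha$. The variational inequality for the projection, tested at the feasible point nearest to $u_i$, gives

$$\langle g_i,u_i^+-u_i\rangle\le-\eta\|G_i\|^2+\varepsilon\|G_i-g_i\| .$$

Thus $2bf_i$ changes by at most $-\eta(1-\eta\Lambda/2)\|G_i\|^2+C\varepsilon\|G_i\|$.

By Theorem 1, the changes of $F_i$ and $f_i$ on the first segment differ by at most $C\Gamma_{i-1}^{1/3}\Gamma_i^{5/3}$. On the second segment, $F_i$ changes by at most $C\Gamma_i\Gamma_{i-1}$. Young's inequality now gives (5).

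For (6), choose $w_d,\dots,w_1$ in turn so that $cw_j\ge1+C\sum_{i>j}w_i$. ∎

### A.5 Proof of Lemma 3

Let $P$ satisfy Assumption 1, and let $Z=(I-P+\mathbf 1\rho^\top)^{-1}$. We have $\rho^\top Z=\rho^\top$ and $Z_{ss}-Z_{s's}=\rho(s)m_{s's}$ for $s'\ne s$ (Kemeny & Snell, 1960). Hence all entries of $Z$ are at most $1+2\kappa$ in absolute value.

For any stochastic matrix $P'$ and any stationary distribution $\rho'$ of $P'$,

$$(\rho'-\rho)^\top=\rho'^\top(P'-P)Z,\tag{14}$$

as multiplication by $Z^{-1}$ shows. This gives $\|Q_{t+1}-Q_t\|\le C\delta_t$. Replacing $\rho'$ by $\rho$ on the right of (14) costs $O(\|P'-P\|^2)$. So $Q_{t+1}-Q_t$ is a bounded, $\mathcal F_t$-measurable linear function of $\pi_{t+1}-\pi_t$, plus $O(\delta_t^2)$. Therefore

$$\|\mathbb E_tQ_{t+1}-Q_t\|\le C\|\mathbb E_t\pi_{t+1}-\pi_t\|_*+C\,\mathbb E_t\delta_t^2 .$$

Finally,

$$\|\pi_{t+1}-\pi_t\|^2=\|\pi_{t+1}\|^2-\|\pi_t\|^2-2\langle\pi_t,\pi_{t+1}-\pi_t\rangle .$$

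Policies are bounded, so taking expectations and telescoping gives $\sum_{t<T}\mathbb E\delta_t^2\le C(1+V_T)$. ∎

### A.6 Proof of Theorem 2

By Theorem 1, $\Phi$ is bounded and has a bounded Lipschitz gradient on $\mathcal U\times\mathcal Q$. Write $\hat G_t=G(u^{(t)},\hat Q_t)$ and, for $t\ge2$,

$$\epsilon_t=\|\hat Q_t-Q_t\|+\|\hat Q_{t-1}-Q_{t-1}\|+\delta_{t-1}.$$

Since $u^{(t)}\in\mathcal C_{\hat Q_{t-1}}$, rescaling it shows that it lies within $C\epsilon_t$ of both $\mathcal C_{\hat Q_t}$ and $\mathcal C_{Q_t}$.

Apply (6) at $\hat Q_t$, and use that $\nabla_u\Phi$ is Lipschitz in $Q$:

$$\begin{aligned}\Phi(u^{(t+1)},Q_t)-\Phi(u^{(t)},Q_t)&\le-\|\hat G_t\|^2+C\epsilon_t\|\hat G_t\|+C\epsilon_t^2\\&\le-\tfrac12\|\hat G_t\|^2+C\epsilon_t^2 .\end{aligned}$$

The iterate $u^{(t+1)}$ is $\mathcal F_t$-measurable. A first-order expansion in $Q$ therefore gives

$$\mathbb E_t\Phi(u^{(t+1)},Q_{t+1})-\Phi(u^{(t+1)},Q_t)\le C\|\mathbb E_tQ_{t+1}-Q_t\|+C\,\mathbb E_t\delta_t^2 .$$

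Add these inequalities, take expectations, and sum over $2\le t<T$. The first and last rounds contribute $O(1)$. By Lemma 3,

$$\sum_{t\le T}\mathbb E\|\hat G_t\|^2\le C\Big(1+V_T+\sum_{t\le T}\mathbb E\|\hat Q_t-Q_t\|^2\Big).$$

Nonexpansiveness of the projection and Lemma 2 give

$$\|G^{(t)}\|\le\|g(u^{(t)},Q_t)\|+C\epsilon_t\le C\|\hat G_t\|+C\epsilon_t,$$

which proves the bound. In the exact case with bounded $V_T$, the series $\sum_t\|G^{(t)}\|^2$ has finite expectation. Its terms therefore tend to zero almost surely. ∎

### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Smoothness gives $\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t)+\beta\|\nabla J(\theta_t)\|^2-O(\beta^2)$. Summing,

$$\beta\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2=O(1+\beta^2T).$$

Taylor expansion gives $\|\mathbb E_t\pi_{t+1}-\pi_t\|_*=O(\beta\|\nabla J(\theta_t)\|+\beta^2)$. By Cauchy–Schwarz, $V_T=O(\sqrt{\beta T}+\beta^{3/2}T)$. Now apply Theorem 2. ∎

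**Corollary 2.** By (14), any stationary flow of $\hat P_t$ is within $C\|\hat P_t-P_t\|$ of $Q_t$. If that flow is replaced, then $\|\hat P_t-P_t\|\ge c$. In either case,

$$\|\hat Q_t-Q_t\|^2\le C\sum_{s,a}\pi_t(a|s)^2E_t(s,a),\qquad E_t(s,a)=\|\hat{\mathcal T}_t(\cdot|s,a)-\mathcal T(\cdot|s,a)\|^2\le2 .$$

Fix $(s,a)$ and let $H=\lceil4\kappa/\rho_{\min}\rceil+1$. For $t\le T-H$, let $p_t$ be the conditional probability, given $\mathcal F_t$, of playing $(s,a)$ in rounds $t,\dots,t+H-1$. If the policy were frozen at $\pi_t$, Markov's inequality for the passage time would make this probability at least $\pi_t(a|s)/2$. Coupling the frozen and actual trajectories gives

$$\pi_t(a|s)\le2p_t+C\sum_{j<H}\mathbb E_t\delta_{t+j},\quad\text{so}\quad\pi_t(a|s)^2\le Cp_t+C\sum_{j<H}\mathbb E_t\delta_{t+j}^2 .$$

By Lemma 3, the drift terms contribute at most $C(1+V_T)$ in total.

To bound $\mathbb E\sum_tp_tE_t$, replace $p_t$ by the indicator of its event. Charge $t$ to the first visit to $(s,a)$ at or after $t$. Each visit is charged at most $H$ times. At visit $k+1$, the charge is the squared error of an empirical distribution of $k$ independent draws from $\mathcal T(\cdot|s,a)$. For $k\ge1$ this has mean at most $1/k$. Hence $\mathbb E\sum_tp_tE_t\le H(3+\log T)$.

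The last $H$ rounds contribute $O(1)$, and Theorem 2 completes the proof. ∎

### A.8 Proof of Theorem 3

The eigenvalues $\mu_k=1-\lambda_k/b$ of $A$ are at least $\mu_*=1-2/b>0$. Add $\mu_{n+1}=0$ and $e_{n+1}=0$. The numbers $\mu_k$ are uniformly separated, as are the numbers $v_k=-\mu_k^2/4$.

**Points with small residual.** Suppose $R=R_d$ is below a small constant.

- If $\|x_i\|^2\le\mu_*/2$, then (12) gives $\|y_i\|\le CR$, and (9) gives $\|x_i\|\le CR^{1/3}$. Set $k(i)=n+1$.
- Otherwise (9) gives $\|x_i-y_i\|\le CR$. By (12) and separation, both vectors are within $CR$ of $\pm\sqrt{\mu_k}e_k$ for some $k=k(i)\le n$.

In both cases, with $k=k(i)$ and using (7),

$$\|y_iy_i^\top-\mu_ke_ke_k^\top\|\le CR,\qquad|F_i-v_k|\le CR^{2/3}.\tag{15}$$

**(a)** We reparametrize $F_i$ so that its critical values do not depend on $Q$. Fix a small constant $\omega>0$. Define $h_Q(v)=k+v-v_k$ when $|v-v_k|\le\omega$. Interpolate linearly between these intervals, and continue with slope one outside them. Then $h_Q$ has slopes in $[c,C]$ and is Lipschitz in $Q$ over separated flows.

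The functions $\Psi_i=h_Q(F_i)$ therefore satisfy (5), and a weighted sum $\Psi$ of them satisfies (6). We claim that for separated flows $Q,Q'$,

$$|\Psi_i(u,Q')-\Psi_i(u,Q)|\le CR\|Q'-Q\|+C\|Q'-Q\|^2,\tag{16}$$

where $R$ is evaluated at $(u,Q)$.

If $R$ or $\|Q'-Q\|$ exceeds a small constant, Lipschitz continuity suffices. Otherwise $\Psi_i=k+F_i-v_k$ at both flows. Simple eigenvalues are smooth, so this function has a Lipschitz gradient near $Q$. It depends on $Q$ through the vectors $x_j$ and the matrix $A$. Its gradient in the $x_j$ is $O(R)$ by Theorem 1. Its gradient in $A$ is $\frac12(\mu_ke_ke_k^\top-y_iy_i^\top)$, which is $O(R)$ by (15). This proves (16).

At $(u^{(t+1)},Q_t)$ we have $R\le C\|G^{(t)}\|$. With $\Psi^{(t)}=\Psi(u^{(t)},Q_t)$, inequalities (6) and (16) give

$$\Psi^{(t+1)}\le\Psi^{(t)}-\tfrac12\|G^{(t)}\|^2+C(\delta_{t-1}^2+\delta_t^2).\tag{17}$$

Summing proves (a).

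**(b)** By (15), when $G^{(t)}$ is small, $\Psi^{(t)}$ is close to a fixed finite set. Take a nondegenerate compact interval disjoint from that set. For large $t$, (17) makes $\Psi^{(t)}$ decrease whenever it lies in the interval. Upward increments tend to zero, so the interval is crossed upward only finitely often. Hence the bounded sequence $\Psi^{(t)}$ converges, and (17) gives $G^{(t)}\to0$.

**(c)** The perturbations add $C\sigma_t$ to (17), so (b) still holds. The steps tend to zero, so each label $k(i)$ is eventually constant. We show $k(i)=i$ almost surely, by induction on $i$.

Condition on the perturbations of $u_1,\dots,u_{i-1}$. This fixes their trajectories, and we may assume $k(j)=j$ for $j<i$. Lemma 1(a) excludes $k(i)<i$.

Fix $k>i$. Choose the signs of $e_k^{(t)}$ so that consecutive differences tend to zero. Let $\bar u_t$ be either of the paths $\pm\sqrt{\mu_k}D^{-1/2}e_k$. It suffices to show that $u_i^{(t)}-\bar u_t\to0$ has probability zero.

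Evaluate (13) at $\bar u_t$ with exact predecessors. The matrix in parentheses has eigenvalue $\mu_k$ on $e_j$ for $j<i$. It has eigenvalue $\mu_k-\mu_l$ on $e_l$ for $i\le l\le n$ with $l\ne k$, and eigenvalue $2\mu_k$ on $e_k$ if $k\le n$. Each is nonnegative or at most $-c$, and $\mu_k-\mu_i\le-c$.

By the min-max principle, congruence with $D^{1/2}$ multiplies each ordered eigenvalue by a factor in $[\rho_{\min},1]$. The symmetric Jacobian $J_t$ of the step therefore has spectrum in $[-1,1]\cup[1+c,\infty)$. Its projector $\Pi_t$ onto the second part is nonzero. Since $J_{t+1}-J_t\to0$, also $\Pi_{t+1}-\Pi_t\to0$.

Choose $\epsilon$ small and $t_0$ large. Consider two trajectories of $u_i$ that receive the same perturbations from round $t_0$ on and stay within $\epsilon$ of $\bar u_t$. The projection is inactive along both. Their difference obeys $\zeta_{t+1}=(J_t+E_t)\zeta_t$, with $\|E_t\|_{\rm op}$ as small as we wish. If $\|\Pi_t\zeta_t\|\ge\|(I-\Pi_t)\zeta_t\|$, then

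$$\|\Pi_{t+1}\zeta_{t+1}\|\ge(1+c/2)\|\Pi_t\zeta_t\|\ge\|(I-\Pi_{t+1})\zeta_{t+1}\| .$$

A nonzero $\zeta_{t_0}$ in the range of $\Pi_{t_0}$ would thus grow without bound, which is impossible.

So, given the later perturbations, the values of $u_i^{(t_0)}$ that stay within $\epsilon$ form a closed set meeting each translate of that range at most once. By Fubini, this set is null. It lies in the interior of the constraint set, where the independent perturbation of round $t_0-1$ makes the law of $u_i^{(t_0)}$ absolutely continuous. A countable union over $t_0$, $k$ and the sign completes the proof. ∎

### A.9 Proof of Proposition 2

Let the action choose the next state, so that a policy is a transition matrix. Identify the plane $\mathbf 1^\perp\subset\mathbb R^3$ isometrically with $\mathbb C$. For $|z|\le1/8$, define

$$L_z\mathbf 1=0,\qquad L_zv=\tfrac12v+z\bar v\quad(v\in\mathbf 1^\perp).$$

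The matrix $I-L_z$ is symmetric and stochastic, with entries at least $1/24$. So Assumption 1 holds with uniform $\rho$, and $\delta_t\le\sqrt3\,|z_{t+1}-z_t|$.

Start from $u_1=\mathbf 1$ and $u_2=v\perp\mathbf 1$ with $\ell^2:=\|v\|^2/3=1$. Then $g_1=0$ and $g_2=\frac23\big(L_z+b(\ell^2-1)I\big)v$, so $u_1$ stays fixed and $v$ stays in the plane.

Put $h=2\eta b/3\le1/33$. A step multiplies $v$ by a symmetric matrix with eigenvalues between $1-h(\ell^2-\frac12)$ and $1-h(\ell^2-1)$. For $m\in\{\frac12,1\}$, the map $\ell\mapsto\ell(1-h(\ell^2-m))$ is increasing on $[0,1]$ and fixes $\sqrt m$. Hence $\ell^2$ stays in $[\frac12,1]$, and the projection never acts.

Let $\psi_t$ be the argument of $v$ in round $t$, and put $\chi_t=\operatorname{Im}(z_te^{-2\mathrm i\psi_t})$. The component of $g_2$ orthogonal to $v$ has length $\frac23|\chi_t|\,\|v\|$. Therefore

$$\|G^{(t)}\|^2\ge\tfrac23\chi_t^2,\qquad|\psi_{t+1}-\psi_t|\le\tfrac12|\chi_t|.\tag{18}$$

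**(a)** Take $z_t=\gamma e^{2\mathrm i\gamma t}$ with $\gamma=\sqrt{V/(4T)}\le1/8$, so that $\delta_t\le V/T$. By (18), the phase $2\gamma t-2\psi_t$ advances by between $\gamma$ and $3\gamma$ per round. Since $\gamma T\ge20$, a fixed fraction of the rounds have $\chi_t^2\ge\gamma^2/2$. This proves (a).

**(b)** Take $z_1=0$ and $z_{t+1}=(1-\beta)z_t+\beta\xi_t$, with the $\xi_t$ independent and uniform on the circle of radius $1/8$. Then $|z_t|\le1/8$ and $\mathbb E|z_t|^2\le\beta$. This is stochastic gradient ascent on $J(z)=-|z|^2/2$. Smooth cutoffs outside the disc put $J$ and the policy map in the class of Corollary 1.

The angle $\psi_{t+1}$ is determined before $\xi_t$ is drawn. Hence the variables $\xi'_t=\operatorname{Im}(\xi_te^{-2\mathrm i\psi_{t+1}})$ are independent, identically distributed and symmetric. By (18),

$$|\chi_{t+1}-\chi_t-\beta\xi_t'|\le(\beta+|z_t|)\,|\chi_t| .$$

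Sum this over $m=\lceil\beta^{-1/2}\rceil$ consecutive rounds, and write $\bar\chi_t=(\mathbb E\chi_t^2)^{1/2}$. The Khintchine and Cauchy–Schwarz inequalities give

$$c\beta\sqrt m\le\bar\chi_t+\bar\chi_{t+m}+2\sqrt\beta\sum_{j=t}^{t+m-1}\bar\chi_j .$$

Summing over $t\le T-m$ yields $T^{-1}\sum_t\bar\chi_t\ge c\beta^{3/4}$. Cauchy–Schwarz and (18) prove (b).

**(c)** Take $z_t=\mathrm i^{\lfloor\log_2t\rfloor}/8$, whose total drift is $O(\log T)$. If $G^{(t)}\to0$, then (18) gives $\chi_t\to0$ and $\psi_{t+1}-\psi_t\to0$. But $z_t$ turns by a right angle at each power of two, which then forces $|\chi_{2^k}|\to1/8$. This is a contradiction. ∎
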